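# Proving Structural Controllability of Extended X-Networks by Counting Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peruzzo, Baggio and Ticozzi showed that an input-accessible network of identical first-order systems can be made structurally controllable by raising the order of some nodes, while keeping them homogeneous, if it is covered by possibly intersecting cycles and stems from distinct inputs. Their proof reduces the claim to the classical graph criterion for structural controllability. We give a short direct proof, with the same subsystem orders, that needs neither this criterion nor a genericity argument. The stems get weight 1, the $k$-th cycle gets weight $k$, and controllability follows because a nonzero polynomial of degree less than $r$ cannot have $r$ roots. We also show that the hypotheses are necessary, give the exact condition for output controllability of a homogeneous extension of unrestricted order, and recover the same authors' bounds for Y-networks.

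**Index Terms.** Structural controllability, network systems, higher-order local dynamics, transfer functions.

## I. Introduction

In a large interconnected system, the pattern of the couplings is often known much better than their strengths. Structural controllability, introduced by Lin [1], asks whether some choice of strengths compatible with the pattern makes the system controllable. The classical answer is a graph criterion: all states must be reachable from the inputs and covered by disjoint stems and cycles [1]–[4]. A network that fails this test can be repaired, for instance, by adding inputs [5].

Peruzzo, Baggio and Ticozzi [6] proposed a repair that keeps the inputs and the topology and gives more state variables to selected nodes. Their main result [6, Theorem 2] concerns *X-networks*, in which the covering stems and cycles intersect but no input is used twice. It states that these networks become structurally controllable with nodes made of integrators only. The proof splits the shared nodes, lifts the paths and edges to the enlarged graph, and then invokes Hosoe's theorem on the generic dimension of the controllable subspace [3]. The existence of suitable weights is left to that theorem.

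In this work, we prove the result by writing the weights down. The transfer functions of the states then have a closed form, and a root count shows that they are linearly independent. The only theorem of linear algebra required is the Cayley–Hamilton theorem. The whole proof consists of Lemma 1 and the proof of Theorem 1. As by-products, we obtain a converse, an output version, and a short proof of the bounds for Y-networks.

Three earlier works are closely related to our argument. Giving a node one state for each covering path through it is the idea of [6], which contains the only previous proof of the theorem that we know. Attaching cycles to stems one at a time is Lin's cactus construction [1]; see also [4]. Cowan *et al.* [7] use transfer functions with separated poles along a spanning tree, for nodes with generic internal dynamics, and conclude through minimal realizations. What we add is an explicit weighting under which the stems, the cycles and all the inputs are handled by one elementary calculation.

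Sec. II describes the models. Sec. III fixes the graph terminology and recalls a rank identity. Sec. IV contains the proof and its by-products, and Sec. V concludes.

**Notation.** The vectors $e_1,\dots,e_m$ are the standard basis of $\mathbb R^m$. Linear independence is always over $\mathbb R$. A row of rational functions is *finite* at $s\in\mathbb C$ if no entry has a pole there, and *nonzero* at $s$ if its value is not the zero row.

## II. Models and Problem

### A. The original network

Following [6], we consider the structured system

$$
\Sigma:\qquad \dot x_i=\sum_{j\ne i}a_{ij}x_j+b_iu,\qquad i=1,\dots,n, \tag{1}
$$

with $x_i\in\mathbb R$ and $u\in\mathbb R^m$. Each $a_{ij}$ and each entry of $b_i$ is either fixed to zero or a free real parameter.

The graph $\mathrm G(\Sigma)$ has state nodes $x_1,\dots,x_n$ and input nodes $u_1,\dots,u_m$. It has an edge $(x_j,x_i)$ when $a_{ij}$ is free, and an edge $(u_h,x_i)$ when $b_ie_h$ is free. In particular, it has no self-loops.

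### B. The extended network

An *extension* of $\Sigma$ with orders $\hat n_i\ge1$ is the structured system

$$
\hat\Sigma:\qquad \dot{\hat x}_i=\hat a_i\hat x_i+\sum_{j\ne i}\hat a_{ij}\hat x_j+\hat b_iu,\qquad \hat y_i=\hat c_i\hat x_i, \tag{2}
$$

with $\hat x_i\in\mathbb R^{\hat n_i}$ and $\hat y_i\in\mathbb R$. The block $\hat a_{ij}$ is free if $(x_j,x_i)$ is an edge, and the column $\hat b_ie_h$ is free if $(u_h,x_i)$ is an edge. Otherwise they are zero. The row $\hat c_i$ is free if $\hat n_i>1$ and equals $1$ otherwise. The block $\hat a_i$ is either zero or free, and in the second case subsystem $i$ is *heterogeneous*. The extension is *homogeneous* if every $\hat a_i$ is zero.

Let $\hat A,\hat B,\hat C$ be the matrices of (2), and set

$$
\hat n=\sum_i\hat n_i,\qquad \hat{\mathcal R}=[\hat B\ \ \hat A\hat B\ \cdots\ \hat A^{\hat n-1}\hat B].
$$

A *realization* is a choice of the free parameters. The extension is *structurally controllable* if some realization has $\operatorname{rank}\hat{\mathcal R}=\hat n$. It is *structurally output controllable* if some realization has $\operatorname{rank}\hat C\hat{\mathcal R}=n$. The problem is to obtain these properties with a homogeneous extension.

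**Remark 1.** Free parameters may take the value zero. Since full rank survives small perturbations, excluding this value would change nothing. A common internal term $ax_i$ in (1), with $\hat a_i=aI$, would also change nothing, because adding $aI$ to $\hat A$ preserves the image of $\hat{\mathcal R}$.

## III. Controllability Analysis through Transfer Rows

### A. Graph-theoretic representation

A *walk* is a sequence of nodes, each joined to the next by an edge, and its length is its number of edges. A *stem* is a walk from an input to a state node that repeats no node. A *cycle* is a closed walk of positive length with no other repetition. The network is *input-accessible* if every state node ends a stem. A *cover* is a set of stems and cycles, not necessarily disjoint, that contains every state node.

**Definition 1** ([6]). An input-accessible network $\Sigma$ is

- an **X-network** if it is not structurally controllable and has a cover in which no two stems start at the same input;
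- a **Y-network** if every cover has two stems from the same input, while no cover has a cycle meeting another member or two intersecting stems from different inputs.

We call the components of $\hat x_i$ the *copies* of $x_i$, and regard each input as its own only copy. To specify $\hat A,\hat B$ for a homogeneous extension, it suffices to list the copies and give weights $\omega(w,v)$ to some edges $(w,v)$ between them. The only constraint is that each such edge must be a copy of an edge of $\mathrm G(\Sigma)$. All other weights are zero.

### B. Transfer rows of the extended system

The *transfer row* $g_v(s)$ of a state copy $v$ is the corresponding row of $(sI-\hat A)^{-1}\hat B$. For an input we set $g_{u_h}=e_h^\top$. The rows of the state copies are the unique rational solution of

$$
s\,g_v=\sum_w\omega(w,v)\,g_w. \tag{3}
$$

The following fact is standard.

**Lemma 1.** *Let $M$ be a real matrix with $\hat n$ columns. Then $M\hat{\mathcal R}$ has full row rank if and only if the rows of $M(sI-\hat A)^{-1}\hat B$ are linearly independent.*

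*Proof.* For a real row $\eta$ and large $|s|$,

$$
\eta M(sI-\hat A)^{-1}\hat B=\sum_{t\ge0}s^{-t-1}\,\eta M\hat A^t\hat B .
$$

This vanishes identically exactly when all the coefficients vanish. By the Cayley–Hamilton theorem, that is equivalent to $\eta M\hat{\mathcal R}=0$. ∎

## IV. Controllable Extensions with Explicit Weights

### A. Making X-networks controllable

The next theorem applies to every X-network. It contains [6, Theorem 2 and Corollary 2], with the subsystem orders used there.

**Theorem 1.** *Let $\Sigma$ be input-accessible, and let $\mathcal P$ be a cover whose stems start at distinct inputs. Let $\hat n_i$ be the number of members of $\mathcal P$ that contain $x_i$. Then the homogeneous extension with these orders is structurally controllable and structurally output controllable.*

*Proof.* Number the cycles of $\mathcal P$ as $\gamma_1,\dots,\gamma_q$ by nondecreasing distance from the set of inputs. We build a realization in steps $k=0,\dots,q$. Each step adds new copies, and edges entering new copies only, so by (3) it leaves the earlier transfer rows unchanged. We show that after step $k$:

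> $(\ast_k)$ The transfer rows of the state copies are linearly independent, and every transfer row is finite and nonzero at every $s$ with $|s|>k$.

*Step 0.* For each stem of $\mathcal P$, create new copies of its state nodes and join them along the stem, starting from its input, with weight $1$. The $j$-th state copy on the stem from $u_h$ has transfer row $s^{-j}e_h^\top$. No pair $(h,j)$ occurs twice, so $(\ast_0)$ holds.

*Step $k\ge1$.* Take a shortest walk from the inputs to $\gamma_k$, and let $(w,v_1)$ be its last edge. The node $w$ is closer to the inputs than any of $\gamma_k,\dots,\gamma_q$. It is therefore an input, or lies on a stem of $\mathcal P$, or lies on an earlier cycle. In each case it already has a copy. Choose one, and call its transfer row $g$.

Let $v_1,\dots,v_r$ be the nodes of $\gamma_k$ in cyclic order. Create new copies of them, join these along the cycle, and add an edge from the chosen copy of $w$ to the new copy of $v_1$. Give all $r+1$ edges the weight $k$. With $z=s/k$, equation (3) for the new rows $f_1,\dots,f_r$ reads

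$$
zf_1=g+f_r,\qquad zf_j=f_{j-1}\quad(2\le j\le r).
$$

Hence

$$
f_j=\frac{z^{r-j}}{z^r-1}\,g, \tag{4}
$$

which is finite and nonzero for $|s|>k$.

Suppose that $\sum_j\alpha_jf_j=f$, where the $\alpha_j$ are real and $f$ is a real combination of the rows of earlier state copies. By (4),

$$
p(z)\,g(s)=(z^r-1)\,f(s),\qquad p(z)=\sum_{j=1}^r\alpha_jz^{r-j}. \tag{5}
$$

Let $z$ be any $r$-th root of unity. Then $|s|=k$, so $(\ast_{k-1})$ shows that $f(s)$ is finite and that $g(s)$ is finite and nonzero. Thus (5) gives $p(z)=0$. Since $p$ has $r$ roots and degree less than $r$, all the $\alpha_j$ vanish. Then $f=0$, and its coefficients vanish by $(\ast_{k-1})$. This proves $(\ast_k)$.

After step $q$, each $x_i$ has $\hat n_i$ copies, and every edge used is a copy of an edge of $\mathrm G(\Sigma)$. We have thus realized the homogeneous extension, and $\operatorname{rank}\hat{\mathcal R}=\hat n$ by $(\ast_q)$ and Lemma 1. Taking $\hat c_i=[1\ 0\ \cdots\ 0]$ gives $\operatorname{rank}\hat C\hat{\mathcal R}=n$. ∎

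**Remark 2.** If the members of $\mathcal P$ are disjoint, then all orders equal one and $\hat\Sigma=\Sigma$. The sufficiency of the classical graph criterion for (1), on which the proof in [6] relies, is therefore a special case of the calculation above.

For an example, take the stem $u\to x_1\to x_2$ and the cycle $x_1\to x_3\to x_1$. In the original network, $x_2$ and $x_3$ have proportional transfer functions for all weights. The construction doubles $x_1$ and produces the four independent functions

$$
\frac1s,\qquad \frac1{s^2},\qquad \frac{s}{s^2-1},\qquad \frac1{s^2-1}.
$$

### B. Characterizing the networks with a homogeneous repair

We next show that the hypotheses of Theorem 1 cannot be weakened for state controllability. We use one observation, obtained by expanding the matrix product:

> (W) In a homogeneous extension, if column $h$ of $\hat A^{\ell-1}\hat B$ is nonzero at a copy of $x_i$, then $\mathrm G(\Sigma)$ has a walk of length $\ell$ from $u_h$ to $x_i$.

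**Proposition 1.** *If $\Sigma$ has a structurally controllable homogeneous extension, then $\Sigma$ is input-accessible and has a cover whose stems start at distinct inputs.*

*Proof.* Fix a controllable realization. No row of $\hat{\mathcal R}$ is zero, so (W) gives accessibility.

The image of $[\hat A\ \hat B]$ contains that of $\hat{\mathcal R}$, so $[\hat A\ \hat B]$ has a nonzero minor of order $\hat n$. A nonzero term of this minor selects one edge entering each state copy, with no two edges leaving the same copy. These edges form disjoint stems and cycles that contain all state copies.

Replacing copies by their originals gives closed walks, and walks from distinct inputs, that contain all state nodes. Cutting at repeated nodes splits each closed walk into cycles, and each walk from an input into one stem and some cycles. This is the required cover. ∎

For output controllability alone the exact condition is weaker, and unit weights suffice. Conditions on distinct walk lengths are familiar from target controllability [8], [9], and the necessity argument below is the usual one. A matching of nodes to pairs of an input and a length also appears in the characterization of structural averaged controllability [10, Theorem 3.7].

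**Proposition 2.** *The network $\Sigma$ has a structurally output controllable homogeneous extension, of some orders, if and only if there are distinct pairs $(h_i,\ell_i)$, $i=1,\dots,n$, such that $\mathrm G(\Sigma)$ has a walk of length $\ell_i$ from $u_{h_i}$ to $x_i$.*

*Proof.* Given the walks, turn each one into a chain with unit weights, using a new copy for each occurrence of a state node. Let $\hat c_i$ select the last copy of the $i$-th chain. The rows of $\hat C(sI-\hat A)^{-1}\hat B$ are then $s^{-\ell_i}e_{h_i}^\top$. They are independent, so Lemma 1 applies.

Conversely, a nonzero term in a nonzero minor of order $n$ of $\hat C\hat{\mathcal R}$ gives distinct pairs $(h_i,\ell_i)$ with $(\hat C\hat A^{\ell_i-1}\hat B)_{i,h_i}\ne0$. Observation (W) supplies the walks. ∎

**Remark 3.** The two conditions differ. Consider the edges $u\to x_1$, $x_1\leftrightarrow x_2$, $x_1\to x_3$ and $x_1\to x_4$. The four state nodes end walks from $u$ of lengths $1,2,4,6$, so Proposition 2 applies. However, $x_3$ and $x_4$ have no outgoing edges, so every cover has two stems from $u$. By Proposition 1, no homogeneous extension is structurally controllable.

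### C. Counting the modifications needed in Y-networks

Let $\Sigma$ be a Y-network. Applying Definition 1 to the cover made of all stems and cycles shows that $\mathrm G(\Sigma)$ is acyclic and that each state node is reachable from exactly one input.

Choose a longest stem from each input $u_h$, and let $L_h$ be its length, with $L_h=0$ if there is none. These stems are disjoint. The set $\mathcal Z$ of their state nodes has size $\sum_hL_h$, which is the most that disjoint stems can cover. They start at distinct inputs, so they do not form a cover, and $|\mathcal Z|<n$.

The next statement recovers [6, Proposition 2 and Theorem 3].

**Proposition 3.** *Let $\Sigma$ be a Y-network and let $N\ge2$.*

1. *A structurally output controllable extension with $\hat S$ heterogeneous subsystems, each of order at most $N$, satisfies $\hat S\ge(n-|\mathcal Z|)/N>0$.*
2. *Replacing the $n-|\mathcal Z|$ nodes outside $\mathcal Z$ by heterogeneous subsystems of order $N$ gives structural controllability and structural output controllability.*

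*Proof.* For 1), solve (2) in a topological order of $\mathrm G(\Sigma)$. The transfer function from $u_h$ to $\hat x_i$ is the sum, over the stems $u_h,x_{i_1},\dots,x_{i_\ell}=x_i$, of

$$
(sI-\hat a_{i_\ell})^{-1}\hat a_{i_\ell i_{\ell-1}}\cdots\hat a_{i_2i_1}(sI-\hat a_{i_1})^{-1}\hat b_{i_1}e_h .
$$

The entries in column $h$ of $\hat C(sI-\hat A)^{-1}\hat B$ are therefore strictly proper, with common denominator

$$
d_h(s)=s^{L_h}\prod_j\det(sI-\hat a_j),
$$

where $j$ runs over the heterogeneous subsystems reachable from $u_h$. Such functions form a real space of dimension $\deg d_h$. By Lemma 1, output controllability requires

$$
n\le\sum_h\deg d_h\le|\mathcal Z|+N\hat S .
$$

For 2), apply Step 0 of the proof of Theorem 1 to the chosen stems. List the remaining nodes by nondecreasing distance from the inputs. In Step $k$, join $N$ copies of the $k$-th node in a cycle, which its free internal block allows. Drive this cycle from a copy of the node's predecessor on a shortest walk from the inputs. That copy is already present, and with weights $k$ the argument from (4) onward applies unchanged. ∎

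## V. Conclusion

We have proved the X-network theorem of [6], with its original subsystem orders, directly from the rank definition of controllability. The weight $k$ places the new poles of the $k$-th cycle on the circle $|s|=k$, where all earlier transfer rows are finite and nonzero, and counting roots then gives independence. Equally elementary arguments determine which networks have a controllable or output controllable homogeneous extension, and recover the bounds for Y-networks.

Our weights are chosen for ease of verification, with no regard to stability or control energy. We have also not addressed how to minimize the number of modified nodes or the total order of the extension.
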